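# CHOOSING A NEAR-OPTIMAL PORTFOLIO FROM A SINGLE SIMULATED RISK FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a long-only portfolio problem with cash and $d$ risky assets. Its coherent risk constraint is known through one random, convex and positively homogeneous estimate, whose relative mean squared error at each fixed portfolio is at most $M/n$. Given a crude upper bound on the single-asset risks, a randomized rule returns, with any fixed confidence, a truly feasible portfolio with relative optimality gap $d^{9/8}\sqrt{M/n}$, up to logarithmic factors. No rule can guarantee a gap of smaller order than $\min\{1,d\sqrt{M/n}\}$ for all such estimators. For fixed small gap and bounded diversification ratio, a second rule shows that the required $n$ has exact order $Md^2$. The first result extends to general bounded convex functions, where Gibbs sampling loses a factor of order at least $d^{7/6}$ at every fixed temperature.

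## 1 INTRODUCTION

A manager who limits the conditional value-at-risk (CVaR) of a portfolio seldom knows the risk function exactly. It is usually replaced by a simulation estimate, and the simulation literature has many ways to make that estimate accurate at a given portfolio. The manager, however, uses the estimate to *choose* a portfolio, and an optimizer is drawn to the places where risk has been underestimated.

This article asks how much accuracy at fixed portfolios is needed to make a good choice. The program of interest is

$$v=\max\{\,c^tx \mid x\in X,\ C(x)\le b\,\}, \tag{1}$$

where $C(x)$ is the risk of the allocation $x\in\mathbb R^d_+$. We observe one estimate $\hat C$ of the function $C$, obtained with sampling effort $n$.

Ghosh (2008) proposed that the relative optimality gap in (1) is governed by $\sqrt{M/n}$, where $M$ is the largest squared coefficient of variation of the estimator. He suggested that coherence (Artzner et al. 1999) is the property that matters, and that estimators should be designed to reduce $M$. His argument places the estimated feasible set between two dilates of the true one. It applies a central limit theorem along one ray at a time, but then uses the conclusion for all rays at once. Theorem 4 below shows that, for general estimators, such an inclusion cannot hold with a constant determined by $M$ alone.

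Most other guarantees assume more than pointwise variance. Wang and Ahmed (2008), Bartl and Mendelson (2022), Oliveira and Thompson (2023) and Liu and Tong (2024) use independent scenarios, together with conditions on increments or derivatives of the loss. Melnikov and Milz (2024) allow dependent sampling and prove consistency. Belloni et al. (2015) treat errors that are uniformly small.

The work closest to ours comes from bandit optimization. Bubeck and Eldan (2018) and Lattimore (2020) bound the expected minimum of a random convex function through its pointwise variance, and Bakhtiari et al. (2026) have recently lowered the dimension factor in adversarial regret to $d^{3/2}$. The first two results concern the optimal value, while regret bounds concern many rounds of observation. We know of no published result that selects a decision from one random convex function under a pointwise variance bound alone.

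We show that $M$ does control the quality of a suitably chosen portfolio, at a price nearly linear in $d$. A relative gap $\delta$ is attainable with $n$ of order $Md^{9/4}/\delta^2$, up to logarithms, and order $Md^2/\delta^2$ is necessary. The choice has to be made with care: exact minimization and Gibbs sampling both have worse guarantees for general convex functions. We do not close the remaining gap between the two orders, except when $\delta$ and the diversification ratio are held fixed.

Section 2 states the assumptions and reduces (1) to convex minimization. Section 3 gives the two rules and bounds their optimality gaps. Section 4 gives the lower bounds, and Section 5 discusses what remains open.

## 2 THE OPTIMIZATION PROBLEM

Throughout, $k$ denotes a sufficiently large universal constant, and $a\lesssim b$ means $a\le kb$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|Y\|_2=(EY^2)^{1/2}$. The oscillation of a function is $\operatorname{osc}u=\sup u-\inf u$. Random functions are assumed jointly measurable.

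**Assumption 1** *The set $X\subset\{x\in\mathbb R^d_+:\sum_i x_i\le1\}$ is compact and convex, and contains $0$. We have $b>0$ and $\bar v=\max_Xc^tx>0$. The function $C$ is continuous, convex and positively homogeneous on $\mathbb R^d_+$, and positive away from $0$.*

**Assumption 2** *The random function $\hat C$ is continuous, convex and positively homogeneous on $\mathbb R^d_+$, and*

$$E\big(\hat C(x)-C(x)\big)^2\le \frac Mn\,C(x)^2\qquad\text{for every }x\in\mathbb R^d_+.$$

Assumption 2 is a finite-sample form of the assumption in Ghosh (2008), with convexity added. The estimator of Rockafellar and Uryasev (2000) is convex. We require neither unbiasedness nor independent scenarios.

A *rule* maps $\hat C$ and the known data to a point of $X$, possibly at random. A portfolio is *$\delta$-optimal* if it is feasible for (1) and satisfies $c^tx\ge(1-\delta)v$. We use two parameters, for which known upper bounds suffice:

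$$\Lambda\ge\max\Big\{1,\ \max_i \frac{C(e_i)}b\Big\},\qquad \varrho\ge\sup_{x\ne0}\frac{\sum_ix_iC(e_i)}{C(x)}.$$

The second is the *diversification ratio*.

Our main result is proved in the following more general setting.

**Assumption 3** *The set $D\subset\mathbb R^d$ is compact and convex, $f$ is a convex function on $D$ with infimum $f^*$, and $g$ is a random convex function on $D$. For some $0<\delta\le R$, $0<q\le1/2$ and $\sigma\ge0$:*

*3a. $\operatorname{osc}f\le R$ and $P(\operatorname{osc}g>R)\le q/2$;*

*3b. $\|g(x)-f(x)\|_2\le\sigma\{1+(f(x)-f^*)/\delta\}$ for every $x\in D$.*

**Lemma 1** *Let Assumptions 1 and 2 hold with $n\ge M$, and let $\delta,q\in(0,1/2]$. On $D=\{x\in X:c^tx\ge\bar v/(2\Lambda)\}$, put*

$$f(x)=-\log c^tx+2\big(C(x)/b-1\big)_+,$$

*and define $g$ likewise from $\hat C$. Then Assumption 3 holds with $\sigma=2\sqrt{M/n}$ and $R=10d\Lambda/q$. If $f(x)\le f^*+\delta$, then $x/(1+\delta)$ is $2\delta$-optimal.*

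**Proof:** Since $C\le\Lambda b$ on $X$, we have $v\ge\bar v/\Lambda$, so $D$ contains the solutions of (1). Let $s=(C(x)/b-1)_+$. The point $x/(1+s)$ is feasible, so $\log c^tx\le\log v+s$. Hence $f^*=-\log v$ and $f(x)-f^*\ge s$. Condition 3b follows from

$$\|g(x)-f(x)\|_2\le2\sqrt{M/n}\,(1+s).$$

If $f(x)\le f^*+\delta$, then $s\le\delta$ and $c^tx\ge e^{-\delta}v$, which gives the last assertion.

Finally, $\operatorname{osc}f\le\log(2\Lambda)+2\Lambda$ and $\operatorname{osc}g\le\log(2\Lambda)+2\sum_i|\hat C(e_i)|/b$. The sum has mean at most $2d\Lambda b$, so Markov's inequality gives 3a. □

Minimizing $g$ is not an adequate rule, as an example in the spirit of Feldman (2016) shows. Let $D$ be the unit ball, let $\theta$ be uniform on its boundary, and put

$$f(x)=(|x|-\tfrac12)_+,\qquad g(x)=\operatorname{dist}\big(x,\operatorname{conv}(\tfrac12D\cup\{\theta\})\big)-e^{-d/16}\theta^tx.$$

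The distance equals $f(x)$ unless $\theta^tx>|x|/2$, an event of probability at most $e^{-d/8}$. Thus $\|g(x)-f(x)\|_2\le2e^{-d/16}$ everywhere. Yet the unique minimizer of $g$ is $\theta$, where $f=1/2$.

## 3 OPTIMALITY GAP

**Theorem 1** *There is a rule, depending only on $D,R,\delta,q$, that computes a point $\hat x\in D$ from $g$ and has the following property. If Assumption 3 holds with*

$$\sigma\le\frac{\sqrt q\;\delta}{k\,d^{9/8}\log^4\!\big(2dR/(q\delta)\big)},$$

*then $f(\hat x)\le f^*+\delta$ with probability at least $1-q$.*

Lemma 1 gives the consequence for portfolios.

**Corollary 2** *Let Assumptions 1 and 2 hold, and let $\delta,q\in(0,1/2]$. There is a rule that returns a $\delta$-optimal portfolio with probability at least $1-q$ whenever*

$$n\ge k\,\frac{Md^{9/4}}{q\,\delta^2}\,\log^8\frac{2d\Lambda}{q\delta}.$$

A second rule has the optimal dependence on $d$, at the expense of its dependence on $\delta$ and $\varrho$.

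**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\delta,q\in(0,1/2]$. There is a deterministic rule that returns a $\delta$-optimal portfolio with probability at least $1-q$ whenever $n\ge kMd^2\varrho^4/(q\delta^6)$.*

The rule of Theorem 1 fits a Gaussian distribution around every candidate point. It scores the point by the mean of $g$ under that Gaussian, less the Gaussian's entropy, and then draws a point from the Gibbs distribution of the scores.

The danger is that this distribution puts its mass where $g$ and $f$ disagree. We show that the fitted Gaussians vary slowly. An isoperimetric argument then shows that substantial mass in that region forces substantial mass in a transition zone, where the disagreement is noticeable but still small. In the transition zone the Gibbs distributions for $g$ and $f$ are comparable. The one for $f$ is not random, so pointwise error bounds apply to it.

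**Normalization.** Put $N=(kdR/(q\delta))^2$ and $\ell=\log N$. Divide $f$, $g$, $\sigma$ and $\delta$ by $\delta/(10d\ell)$. In the new units, $\delta=10d\ell$, and 3a holds with $N$ in place of $R$. Also $N\ge\max\{10,d\}$. It suffices to prove

$$P\big(f(\hat x)>f^*+10d\ell,\ \operatorname{osc}g\le N\big)\lesssim d^{1/4}\ell^6\sigma^2+1/N. \tag{2}$$

Passing to the affine hull at the outset if necessary, we assume $D$ has interior. By John's theorem we may choose coordinates so that $D$ lies between the balls of radii $1/d$ and $1$ about the origin. Let $D'=(1-1/N)D$. A convex function $u$ on $D$ with oscillation at most $N$ is $N^3$-Lipschitz on $D'$, and $\min_{D'}u\le\inf_Du+1$.

**The rule.** For such a function $u$, define on all of $\mathbb R^d$

$$\bar u(z)=\min_{y\in D'}\Big\{u(y)+\tfrac12N^8|z-y|^2\Big\}.$$

This Moreau envelope is convex, and $0\preceq\nabla^2\bar u\preceq N^8I$ almost everywhere. Let $\Pi$ denote projection onto $D'$. From $|z-y|^2\ge|z-\Pi z|^2+|\Pi z-y|^2$ and the Lipschitz bound,

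$$0\le u(\Pi z)+\tfrac12N^8|z-\Pi z|^2-\bar u(z)\le N^{-2}. \tag{3}$$

With $G$ a standard Gaussian vector, the score is

$$F_u(x)=\min_{A\succ0}\big\{E\,\bar u(x+AG)-\log\det A\big\}. \tag{4}$$

This is the Gaussian variational objective of Opper and Archambeau (2009) and Challis and Barber (2013), with the mean held fixed. It is jointly convex in $(x,A)$, and strictly convex and coercive in $A$. Hence $F_u$ is convex, and the minimizer is unique and continuous in $x$.

Let $\gamma^u_x$ be the law of $x+AG$ at the minimizer. Let $\mu_u$ be the probability measure on $D'$ with density proportional to $e^{-F_u}$. **The rule draws $\hat x$ from $\mu_g$.** If $\operatorname{osc}g>N$, it returns an arbitrary point.

The objective in (4) depends only on $AA^t$, so the minimizer is stationary among all matrices. This gives $E[\nabla\bar u(x+AG)(AG)^t]=I$. In the *local coordinates* $U(w)=\bar u(x+Aw)$, Gaussian integration by parts yields

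$$E[\nabla U(G)G^t]=E\nabla^2U(G)=I. \tag{5}$$

**Lemma 2** *For $x\in D'$, the minimizer in (4) satisfies $N^{-4}I\preceq A\preceq3I$, and*

$$\int u(\Pi z)\,\gamma^u_x(dz)\le u(x)+d+1.$$

*Moreover, $\mu_f(f>f^*+10d\ell)\le1/N$ and $\int(f-f^*)^2d\mu_f\lesssim(d\ell)^2$.*

**Proof:** The lower bound on $A$ follows from (5). Convexity and (5) give

$$\bar u(x)\le E\bar u(x+AG)\le\bar u(x)+d.$$

With (3), this proves the integral bound and shows that $\int|z-\Pi z|^2d\gamma^u_x\le1$. Since $D'$ has diameter at most 2, we get $\operatorname{tr}A^2\le9$.

These estimates imply $u-d\ell\le F_u\le u+5d\ell$ on $D'$. Thus $f-f^*\le V+7d\ell$, where $V=F_f-\min_{D'}F_f$. Contracting $D'$ by one half toward a minimizer of $V$, and using convexity, gives $\int_{D'} e^{-V/2}\le2^d\int_{D'} e^{-V}$. Therefore $\mu_f(V>s)\le2^de^{-s/2}$, which proves the remaining claims. □

We next compare nearby Gaussians. Let $\gamma$ be the law of $x+AG$. Any other nondegenerate Gaussian $\gamma'$ is the law of

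$$x+A\big(w+(I+B)G\big)$$

for a unique vector $w$ and symmetric matrix $B\succ-I$. Call $(w,B)$ its *coordinates* relative to $\gamma$, and put $\Delta(\gamma,\gamma')=|w|+\|B\|$.

**Lemma 3** *There is $\tau=1/(k\ell)\le1/4$ such that, whenever $\Delta=\Delta(\gamma,\gamma')\le\tau$ and $|\psi|\le N^9$,*

$$\Big|\int\psi\,d\gamma'-\int\psi\,d\gamma\Big|\le\frac{\Delta}{4\tau}\Big(\int|\psi|\,d\gamma+N^{-2}\Big).$$

**Proof:** In local coordinates, with $S=(I+B)^{-2}$, the log-likelihood ratio is

$$\lambda=\tfrac12G^t(I-S)G+w^tSG-\tfrac12w^tSw+\tfrac12\log\det S.$$

Its mean and variance are both $O(\Delta^2)$. Gaussian polynomials of degree two have exponential tails on the scale of their $L^2$ norm (Janson 1997, Chapter 6). Thus $E\exp(|\lambda|/(k_1\Delta))\le2$ for a universal $k_1$.

Put $s=22k_1\ell\Delta$, which is at most 1 if $k$ is large. Where $|\lambda|\le s$, we have $|e^\lambda-1|\le2s$. By Cauchy–Schwarz, the remaining contribution is at most

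$$N^9\|e^\lambda-1\|_2\,P(|\lambda|>s)^{1/2}\lesssim\Delta N^{-2}.$$

The difference of the integrals is therefore $\lesssim\ell\Delta(\int|\psi|d\gamma+N^{-2})$. □

For a unit vector $a$, the function $a^t\nabla^2Ua$ takes values in $[0,9N^8]$. Lemma 3 and (5) therefore give

$$\big\|E\nabla^2U(w+(I+B)G)-I\big\|_{\rm op}\le\frac{|w|+\|B\|}{2\tau}\qquad\text{if }|w|+\|B\|\le\tau. \tag{6}$$

We shall also use

$$J(B):=\operatorname{tr}B-\log\det(I+B)\ge\tfrac14\min\{\|B\|,\|B\|^2\}, \tag{7}$$

which follows by applying $s-\log(1+s)\ge s^2/(2+2|s|)$ to the eigenvalues.

The next lemma says that the fitted Gaussian changes slowly along a segment on which the score is nearly affine. It is the source of the factor $d^{1/4}$ in (2). Put

$$\kappa=\frac{\tau^2}{32\,d^{1/4}}.$$

**Lemma 4** *If $x\pm y\in D'$ and $F_u(x+y)+F_u(x-y)-2F_u(x)\le1$, then $\Delta(\gamma^u_x,\gamma^u_{x+\kappa y})\le\tau$.*

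**Proof:** Use local coordinates at $x$. Let $m=E\nabla U(G)$ and

$$\Phi(w,B)=EU(w+(I+B)G)-EU(G)-m^tw-\operatorname{tr}B.$$

This function is convex. By (5) its value and gradient vanish at the origin, so $\Phi\ge0$. If $\gamma^u_{x+sy}$ has coordinates $(sw,B_s)$, where $w=A^{-1}y$, then

$$F_u(x+sy)-F_u(x)-s\,m^tw=\Phi(sw,B_s)+J(B_s).$$

This expression is nonnegative and convex in $s$, and vanishes at $s=0$. Its values at $s=\pm1$ sum to at most 1, so it is at most $s$ on $[0,1]$. By (7),

$$\|B_\kappa\|\le2\sqrt\kappa\le\tau/2,\qquad\|B_1\|\le4,\qquad\Phi(w,B_1)\le1.$$

It remains to prove $|w|\le16d^{1/4}/\tau$, since then $\kappa|w|\le\tau/2$. We may assume $|w|\ge4$. Put $a=\tau/|w|$. By (6), a pure translation satisfies

$$\Phi(aw/2,0)\ge\tfrac14|aw/2|^2=\tau^2/16.$$

For a pure change of shape, let $Q$ be symmetric with $\|Q\|\le\tau$, and put $H_r=E\nabla^2U((I+rQ)G)$ for $0\le r\le1$. Integration by parts and (6) give

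$$\frac d{dr}\Phi(0,rQ)=\operatorname{tr}\big(Q(H_r-I)\big)+r\operatorname{tr}(QH_rQ)\le\frac{\sqrt d\,\|Q\|^2}{2\tau}+\frac32\|Q\|^2\le\frac{\sqrt d}{\tau}\|Q\|^2.$$

Take $Q=-aB_1$. By convexity,

$$\frac{\tau^2}8\le2\Phi(aw/2,0)\le\Phi(aw,aB_1)+\Phi(0,-aB_1)\le a+\frac{16\sqrt d\,a^2}{\tau}.$$

One of the last two terms is at least $\tau^2/16$. Hence $|w|\le\max\{16/\tau,\ 16d^{1/4}/\sqrt\tau\}$, as required. □

Fix $x_0\in D$ with $f(x_0)\le f^*+1$, and define the event

$$\mathcal G=\{\operatorname{osc}g\le N,\ |g(x_0)-f(x_0)|\le N\}.$$

The second condition fails with probability at most $4\sigma^2/N^2$. On $\mathcal G$ we have $|\bar g-\bar f|\le4N$ by (3). We measure the disagreement under a Gaussian by

$$\varepsilon(\gamma)=\int|\bar g-\bar f|\,d\gamma+N^{-2},\qquad\varepsilon_u(x)=\varepsilon(\gamma^u_x).$$

Lemma 3 shows that, on $\mathcal G$,

$$\Delta(\gamma,\gamma')\le\tau\quad\Longrightarrow\quad\tfrac12\varepsilon(\gamma)\le\varepsilon(\gamma')\le2\varepsilon(\gamma). \tag{8}$$

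**Lemma 5** *On $\mathcal G$, let $u,u'$ be $f,g$ in either order. If $x\in D'$ and $\varepsilon_u(x)\le\tau^2$, then $|F_f(x)-F_g(x)|\le1$ and $\varepsilon_u(x)/2\le\varepsilon_{u'}(x)\le2\varepsilon_u(x)$.*

**Proof:** Write $U,U'$ for $\bar u,\bar u'$ in the local coordinates of $\gamma^u_x$. Let $(0,B)$ be the coordinates of $\gamma^{u'}_x$. By Lemma 3, the derivative of $r\mapsto E(U'-U)((I+rB)G)$ at zero is at most $\tau\|B\|/4$ in absolute value. Optimality of $B$, convexity and (5) give

$$0\ge EU'((I+B)G)-\log\det(I+B)-EU'(G)\ge J(B)-\tau\|B\|/4.$$

By (7), $\|B\|\le\tau$, so (8) applies. The middle expression lies in $[-\tau^2/4,0]$, and $|E(U'-U)(G)|\le\tau^2$. Thus the two scores differ by at most 1. □

Put $\alpha=\tau^2/4$. Divide $D'$ into a good set, a bad set and a transition zone:

$$S_1=\{x\in\operatorname{int}D':\varepsilon_g(x)<\alpha\},\quad S_2=\{x\in\operatorname{int}D':\varepsilon_g(x)>4\alpha\},\quad S_3=D'\setminus(S_1\cup S_2).$$

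**Lemma 6** *On $\mathcal G$, we have $\mu_g(S_3)\ge(\kappa/9)\min\{\mu_g(S_1),\mu_g(S_2)\}$.*

**Proof:** We follow the method of Lovász and Simonovits (1993). Their localization lemma states the following. If two lower semicontinuous integrable functions on $\mathbb R^d$ have positive integrals, then both have positive integrals along some common segment, with a weight $l^{d-1}$ where $l$ is nonnegative and affine.

Suppose the claim fails. Apply the lemma to

$$\big((\kappa/9)\mathbf 1_{S_i}-\mathbf 1_{S_3}\big)e^{-F_g},\qquad i=1,2.$$

We obtain a segment in $D'$, carrying a measure $\nu$ with log-concave density $p=l^{d-1}e^{-F_g}$, for which

$$\nu(S_3)<(\kappa/9)\min\{\nu(S_1),\nu(S_2)\}. \tag{9}$$

Call a subinterval $(a,a')$ a *crossing* if $\alpha<\varepsilon_g<4\alpha$ inside it, and $\varepsilon_g$ takes the two values $\alpha$ and $4\alpha$ at its ends. Let $\pi$ be the smaller of the masses on the two sides of a crossing. We claim that $\nu(a,a')\ge\kappa\pi/9$.

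Suppose not. Let $I$ consist of the points separated from $a$ by mass at most $\pi/5$. For a log-concave density, $|(\log p)'|$ is at most $p$ divided by the smaller tail mass. On $I$ both tails have mass at least $4\pi/5$, so $|\log p-\log p(a)|\le1/4$ there. Consequently $I$ extends at least $\pi e^{-1/4}/(5p(a))$ on each side of $a$, while

$$a'-a\le\frac{\kappa\pi e^{1/4}}{9p(a)}.$$

Since $5e^{1/2}<9$, the points $a\pm y$ with $y=(a'-a)/\kappa$ lie in $I$. The second difference of $-\log p$ at these points is at most $1/2$, and it dominates that of $F_g$. Lemma 4 and (8) now put $\varepsilon_g(a)$ and $\varepsilon_g(a')$ within a factor 2 of each other. Their ratio is 4, so the claim follows.

For each crossing, delete its lighter side. The crossings are disjoint subsets of $S_3$, so the deleted mass is at most $9\nu(S_3)/\kappa$. By continuity of $\varepsilon_g$, every point of $S_1$ on the segment is separated from every point of $S_2$ by a crossing. Thus one of these two sets is deleted entirely, which contradicts (9). □

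**Proof of Theorem 1:** Work first on $\mathcal G$. Define

$$T=\{\varepsilon_f\ge\alpha/2\},\qquad W=\{f>f^*+10d\ell\},\qquad Z=\frac{\int_{D'}e^{-F_f}}{\int_{D'}e^{-F_g}}.$$

Ignoring the boundary of $D'$, Lemma 5 gives $S_3\subset T$ and $D'\setminus T\subset S_1$. It also gives $|F_f-F_g|\le1$ outside $S_2$.

Suppose $\mu_f(T)\le1/2$. Then

$$\mu_g(S_1)\ge Z/(2e),\qquad\mu_g(S_3)\le eZ\mu_f(T).$$

In particular $Z\le2e$. By Lemma 6,

$$\mu_g(S_2)\le\frac{9\,\mu_g(S_3)}{\kappa\,\mu_g(S_1)}\lesssim\frac{\mu_f(T)}\kappa.$$

Since $\mu_g(W)\le\mu_g(S_2)+eZ\mu_f(W)$, Lemma 2 yields

$$\mu_g(W)\lesssim\mu_f(T)/\kappa+1/N. \tag{10}$$

This bound is trivial when $\mu_f(T)>1/2$.

The measures $\mu_f$ and $\gamma^f_x$ do not depend on $g$. Minkowski's inequality, (3), Assumption 3b and Lemma 2 give

$$\|\varepsilon_f(x)\mathbf 1_{\mathcal G}\|_2\le2N^{-2}+\sigma\Big(1+\frac{f(x)-f^*+d+1}{10d\ell}\Big).$$

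Square this, integrate against $\mu_f$, and use Lemma 2 and Markov's inequality:

$$E[\mu_f(T)\mathbf 1_{\mathcal G}]\lesssim\alpha^{-2}(\sigma^2+N^{-4}).$$

Finally, $\kappa^{-1}\alpha^{-2}\lesssim d^{1/4}\ell^6$. Taking expectations in (10) and adding $4\sigma^2/N^2$ proves (2). □

The second rule uses the orthant itself to fix the shape of the smoothing. Matching perturbations to a logarithmic barrier is an idea from bandit optimization (Abernethy et al. 2008).

**Proof of Theorem 3:** Discard any coordinate that vanishes on all of $X$. Put $t=\delta/(4d)$ and $\theta=\delta/(8\varrho)$. If $|y_i-x_i|\le\theta x_i$ for every $i$, subadditivity gives

$$C(y)\le(1-\theta)C(x)+2\theta\sum_ix_iC(e_i)\le(1+\delta/4)C(x). \tag{11}$$

Let $\zeta_i=1+\theta\eta_i$, where the $\eta_i$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Writing $\circ$ for the coordinatewise product, define

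$$K_0(x)=E_\zeta C(x\circ\zeta),\qquad K_1(x)=E_\zeta\hat C(x\circ\zeta),\qquad\Psi(x)=\log c^tx+t\sum_i\log x_i.$$

Both $K_j$ are convex and homogeneous, and $C\le K_0\le(1+\delta/4)C$. Let $x^j$ maximize $\Psi$ over $\{x\in X:K_j(x)\le b\}$. The rule returns $x^1/(1+\delta/4)$.

First-order optimality gives $c^ty\le(1+dt)c^tx^0$ for every $y\in X$ with $K_0(y)\le b$. Hence $c^tx^0\ge e^{-\delta/2}v$.

The point $x^0$ is not random, so the quantity

$$\mathcal E=\big\{E_\zeta(\hat C-C)^2(x^0\circ\zeta)\big\}^{1/2}\big/K_0(x^0)$$

satisfies $E\mathcal E^2\le2M/n$. Differentiating the density of $x\circ\zeta$ gives

$$x_i\,\partial_i(K_1-K_0)(x)=E_\zeta\big[(\hat C-C)(x\circ\zeta)\,s_i\big],\qquad s_i=-1+\frac{\pi\zeta_i}\theta\tan\frac{\pi\eta_i}2.$$

The $s_i$ are independent and centered, with $\|s_i\|_2\le4/\theta$. Write $x^1=x^0\circ(1+w)$. By Cauchy–Schwarz,

$$|\nabla(K_1-K_0)(x^0)^t(x^1-x^0)|\le4\mathcal EK_0(x^0)|w|/\theta. \tag{12}$$

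Since $K_0(0)<b$, there is a multiplier $\lambda\ge0$ with $\lambda(K_0(x^0)-b)=0$ and

$$(\nabla\Psi(x^0)-\lambda\nabla K_0(x^0))^t(x-x^0)\le0\qquad(x\in X).$$

Taking $x=0$ gives $\lambda K_0(x^0)\le1+dt\le2$. If $\lambda>0$, then $K_0(x^0)=b$, and convexity gives

$$\nabla K_1(x^0)^t(x^1-x^0)\le b-K_1(x^0)\le\mathcal EK_0(x^0).$$

Together with (12), this shows in either case that $\nabla\Psi(x^0)^t(x^1-x^0)\le2\mathcal E+8\mathcal E|w|/\theta$.

The point $x^0/(1+\mathcal E)$ is feasible for the problem defining $x^1$. Thus $\Psi(x^1)\ge\Psi(x^0)-2\mathcal E$. Concavity of $\log c^tx$ and (7) now give

$$\frac t4\min\{|w|,|w|^2\}\le t\sum_i\big(w_i-\log(1+w_i)\big)\le4\mathcal E+\frac{8\mathcal E|w|}\theta.$$

Under the stated bound on $n$, we have $\mathcal E<t\theta^2/48$ with probability at least $1-q$. The last display then forces $|w|\le\theta$. By (11), the returned portfolio is feasible. Also,

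$$\log c^tx^1\ge\log c^tx^0-2\mathcal E-dt\theta\ge\log c^tx^0-\delta/4.$$

The returned portfolio therefore has objective value at least $e^{-\delta}v$. □

**Remark 1** *Corollary 2 and Theorem 3 apply to any coherent risk measure and any convex, positively homogeneous loss for which Assumptions 1 and 2 hold. This gives a rigorous form of the extensions suggested in Ghosh (2008).*

**Remark 2** *Only the ratio $M/n$ enters the proofs. A faster pointwise rate, such as one obtained from randomized quasi-Monte Carlo, therefore transfers through Corollary 2 to the chosen portfolio, up to logarithms.*

## 4 LOWER BOUNDS ON THE GAP

**Theorem 4** *Let $d\ge4$, $0<\delta\le1/4$ and $n\le M(d-3)^2/(64\delta^2)$. For every rule, there is an instance satisfying Assumptions 1 and 2, with $\Lambda=\varrho=2$, on which the rule is $\delta$-optimal with probability at most $1/2$. Both $C$ and $\hat C$ are CVaR functions of linear losses.*

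**Proof:** Let $X=\{x\ge0:\|x\|_1\le1\}$, $c=(1,\dots,1)$ and $b=1/2$. For a pair of assets $\{i,j\}$, choose a disjoint pair $\{i',j'\}$ uniformly at random. Put

$$C(x)=\|x\|_1-4\delta\min\{x_i,x_j\},\qquad\hat C(x)=C(x)-4\delta\min\{x_{i'},x_{j'}\}.$$

These are maxima of two and four linear losses. They are therefore CVaR functions at level $3/4$ with equally likely scenarios. We have $C(x)\ge\|x\|_1/2$ and

$$E\min\{x_{i'},x_{j'}\}^2\le Ex_{i'}x_{j'}\le\frac{\|x\|_1^2}{(d-3)^2}.$$

Thus the assumptions hold.

The optimal value is $b/(1-2\delta)$. A $\delta$-optimal portfolio satisfies

$$\frac{C(x)}{\|x\|_1}\le\frac{1-2\delta}{1-\delta}<1-\delta,$$

and hence $x_i+x_j>\|x\|_1/2$. No portfolio does this for two disjoint pairs.

Now choose the true pair uniformly as well. Given $\hat C$, each of its two pairs is equally likely to be the true one. The average success probability is at most $1/2$, so the same holds for some fixed true pair. □

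Theorems 3 and 4 show that the required $n$ has exact order $Md^2$ for fixed $\delta\le1/4$, $q<1/2$ and $\varrho\ge2$. This is a statement about all estimators satisfying Assumption 2. A particular estimator may do better.

A natural alternative to our first rule is to sample directly from the density proportional to $e^{-g/t}$, as in simulated annealing (Kalai and Vempala 2006). It is worse by a power of the dimension.

**Theorem 5** *Let $d$ be sufficiently large, and let $\sigma,t>0$. There are a convex body $D\subset\mathbb R^d$, a convex $f$ and a random convex $g$, with oscillations at most $kd^{3/2}\sigma$ and with $\sup_x\|g(x)-f(x)\|_2\le\sigma$, that have the following property. A draw $\hat x$ from the density proportional to $e^{-g/t}$ on $D$ satisfies*

$$P\big(f(\hat x)-f^*\ge d^{7/6}\sigma/k\big)\ge1/2.$$

On these same instances, Theorem 1 gives an error of order $d^{9/8}\sigma\log^4d$ at any fixed confidence.

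**Proof:** We shall choose universal constants $m$ and $r\ge1$, and then a small universal $a>0$.

Suppose first that $t\ge ad^{1/6}\sigma$. Take $f=g=ad^{7/6}\sigma|x|$ on the unit ball. The density of $|\hat x|$ is increasing on $[0,1/2]$. Hence $|\hat x|\ge1/4$ with probability at least $1/2$.

Now suppose that $t<ad^{1/6}\sigma$. Write $y_i=(x_i-1)_+$ and $y(T)=\sum_{i\in T}y_i$. Put

$$D=\{x\ge0:|y|\le r\},\qquad L=d^{1/3},\qquad H=ad^{3/2}\sigma.$$

For a uniformly random set $S$ of $m$ coordinates, define

$$f(x)=tL\sum_iy_i+H\Big(\max_{|T|=m}y(T)-2r\Big)_+,$$

$$g(x)=tL\sum_{i\notin S}y_i+H\Big(\max_{|T|=m,\ |T\cap S|\le2}y(T)-2r\Big)_+.$$

Both functions are convex and have the stated oscillation, and $f^*=0$.

Fix $x$. The first terms differ by $tLy(S)$, whose $L^2$ norm is at most $tLmr/\sqrt d\le amr\sigma$. The second terms differ by at most $H\sqrt m\,r$. They agree unless a fixed maximizing set $T$ for $f$ meets $S$ in three or more coordinates, which has probability at most $m^6/d^3$. Therefore

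$$\|g(x)-f(x)\|_2\le a(m+m^{7/2})r\sigma\le\sigma$$

for small $a$.

Fix $S$. Let $\pi$ be the product law under which $x_S$ is uniform on $\{x_S\ge0:|y_S|\le r\}$, and each other coordinate has density proportional to $e^{-Ly_i}$ on $[0,\infty)$. Then

$$E_\pi|y_{S^c}|^2\le2d/L^3=2.$$

As $r\to\infty$, the vector $y_S/r$ converges in law to a uniform point of the positive part of the unit ball of $\mathbb R^m$. Choose $m$ so that the coordinates of this point sum to more than 3 with probability exceeding $0.9$. We can then choose $r$, independently of $d$, so that

$$\mathcal A=\Big\{|y|\le r,\quad|y_{S^c}|\le\frac r{2\sqrt m},\quad y(S)\ge3r\Big\}$$

has $\pi(\mathcal A)\ge1/2$.

On $\mathcal A$, every set $T$ allowed in $g$ has $y(T)\le\sqrt2\,r+r/2<2r$, so the second term of $g$ vanishes. The Gibbs law thus has a density relative to $\pi$ proportional to a function that is at most 1 and equals 1 on $\mathcal A$. It therefore gives $\mathcal A$ probability at least $1/2$. On $\mathcal A$ we have $f\ge Hr\ge ad^{3/2}\sigma$. □

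## 5 FUTURE DIRECTIONS

At the canonical rate, and ignoring logarithms, the best exponent of $d$ in the optimality gap lies between $1$ and $9/8$. We have not determined it. The polynomial loss in our proof occurs at one place, in Lemma 4, where the trace norm of a change of shape is bounded by $\sqrt d$ times its Frobenius norm. A family of smoothing distributions that avoids this step might reach exponent 1.

We have also left computation aside. Each evaluation of the score (4) is a convex program, and $\mu_g$ is log-concave. It would be useful to find an inexpensive implementation, particularly when $\hat C$ is given by the linear program of Rockafellar and Uryasev (2000).
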